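# Dispersed Reference Points Stabilize Prosumer Energy Trading: Sharp Thresholds for Large Prospect-Theoretic Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers day-ahead energy trading over $d$ time slots between a power company, whose price is linear in the total load, and $N$ prosumers who evaluate profits against individual reference points, as in prospect theory (PT). Payoffs are only required to be continuous and strictly increasing in money. Best responses may therefore jump, and a pure Nash equilibrium (NE) may not exist. The reference points are drawn once and independently, and an index $\kappa$ compares the strength of the price coupling with their dispersion. It is shown that, whatever the preferences, the positive eigenvalues of the symmetrized Jacobian of smoothed mean demand sum to at most $\kappa$. Two consequences hold with high probability when $N$ is large compared with $d$. If $\kappa<1$, all approximate equilibria have nearly the same price. If $\kappa<2$, the price need not be unique, but sequential best response in random order spends most of its time at approximate equilibria, from every starting point and at an explicit polynomial rate. Neither constant can be increased, even for concave, loss-averse prosumers. Indeed, with $\kappa$ arbitrarily close to $d$, such prosumers approximate any continuous price field on a box of prices, up to a change of time scale.

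## I. Introduction

Demand-side management relies on a feedback loop. A power company posts prices that rise with the load, prosumers reschedule their storage and consumption, and the prices move again. When prosumers maximize expected profit and the price is linear in the load, their game has a potential function and this loop is well understood. Real decision makers, however, measure outcomes against a reference point, weigh losses more than gains, and seek risk when they are losing [2]. A price change then moves each prosumer relative to its reference point and alters its attitude to risk. The usual potential is lost.

El Rahi, Etesami, Saad, Mandayam and Poor [1] introduced this framing effect into a one-slot Stackelberg model of energy trading. Under PT, they proved that a pure NE exists for piecewise linear value functions, subject to conditions on the parameters. For S-shaped value functions they proposed sequential best response, observed convergence in simulations, and left both existence and convergence open. They also asked for an extension with load shifting across periods that still admits efficient algorithms. A later study of aggregative PT games [3] works with concave value functions and also leaves global convergence open.

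General results on best-response dynamics do not settle these questions. Babichenko [4] obtains fast convergence to approximate equilibria in large games with a scalar aggregate. With several slots the aggregate is a vector, and it can circulate. Ghosh [5] proves convergence in many classes of concave games, in some cases through the higher-dimensional Bendixson criterion of Smith [6] and Li and Muldowney [7] (see also [8]). Those applications of the criterion require bounds on the slopes of individual best responses, which PT prosumers do not satisfy.

A related difficulty is familiar in economics. Income effects can make aggregate demand essentially arbitrary, by the Sonnenschein–Mantel–Debreu theorem [9]. Hildenbrand [10] showed that a decreasing income density restores the law of demand, and [11], [12] obtain similar conclusions from other forms of heterogeneity. These works deliver uniqueness and stability together. To our knowledge, they do not describe what dispersion achieves after uniqueness is lost.

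### A. Contributions

We determine how much dispersion of the reference points is needed to stabilize a large prosumer market with arbitrary preferences. The answer is expressed by the index $\kappa$ in (3), which does not involve value functions or beliefs.

1. We bound the sum of all upward-sloping directions of mean demand by $\kappa$ (Theorem 1). The mean price dynamics therefore shrink $k$-dimensional volumes for every $k>\kappa$.
2. For $\kappa<2$, we bound the time-averaged equilibrium gap of random-order best response in the finite game (Theorem 2). The bound vanishes polynomially as the number of rounds and $N/d$ grow, up to logarithmic factors in $N$.
3. For $\kappa<1$, we show that the equilibrium price is unique up to a vanishing error (Theorem 3).
4. We show that the constants 1 and 2 are optimal. More generally, $\kappa=d$ is the threshold above which $d$-slot price dynamics can be approximately arbitrary (Theorems 4 and 5).

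We also answer the existence question of [1] in the negative (Proposition 1), which is why our results concern approximate equilibria.

Theorem 1 starts from Hildenbrand's integration by parts. The new steps are to control the trace of the resulting matrix rather than its sign, and to do so without smoothness or convexity. The principle that area contraction forces convergence is due to [6], [7]. We prove the quantitative form of it that we need.

Section II presents the model. Section III studies aggregate demand, Section IV solves the game, and Section V proves sharpness. Section VI concludes, and the proofs are in the appendices.

## II. System Model

There are $N\ge2$ prosumers and $d\ge1$ time slots. Prosumer $n$ bids a schedule $x_n$ of net purchases from a nonempty compact set $\mathcal X_n\subset\mathbb R^d$. This set may encode storage dynamics or on/off appliances, and it need not be convex. Let $B_n=\max_{x\in\mathcal X_n}|x|$, where $|\cdot|$ is the Euclidean norm. The price vector is

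$$p=\rho+\alpha\sum_{n}x_n, \tag{1}$$

where $\rho\in\mathbb R^d$ is the base price and $\alpha>0$.

Prosumer $n$ has a reference point $R_n$ and receives the payoff $U_n(x_n,\,-p\cdot x_n-R_n)$. We assume only that $U_n:\mathcal X_n\times\mathbb R\to\mathbb R$ is continuous and strictly increasing in its second argument.

The model of [1] is the case $d=1$ with $U_n(x,m)=\mathbb E\,v\big(m+(k_n+x)\rho_f\big)$. Here $k_n+x\in[0,Q_n]$ is the stored energy, $\rho_f$ is a future price, uniform on $[\rho_{\min},\rho_{\max}]$, and

$$v(z)=\begin{cases}z^{\beta^+},&z\ge0,\\-\lambda(-z)^{\beta^-},&z<0,\end{cases}\qquad \beta^\pm\in(0,1],\ \lambda\ge1. \tag{2}$$

The reference points are drawn independently, once, before trading begins. Each $R_n$ has a density of bounded variation, and $\nu_n$ denotes half of its total variation on $\mathbb R$. For a unimodal density, $\nu_n$ is its maximum. Define the dimensionless *coupling index*

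$$\kappa=\frac{\alpha}{2}\sum_{n}\nu_nB_n^2. \tag{3}$$

For example, suppose that every $B_n$ equals $B$ and every $R_n$ is uniform on its own interval of length $\Delta$. Then $\kappa=\alpha NB^2/(2\Delta)$. The quantity $\alpha NB^2$ bounds the load-dependent part of one prosumer's bill, and $\kappa<2$ says that $\Delta$ exceeds a quarter of it.

Unless stated otherwise, we choose units of energy and money so that $B_n\le1$ and $\alpha=1/N$. This does not change $\kappa$. Every price then satisfies $|p-\rho|\le1$. We put

$$\xi=\sqrt{\frac{d\ln N}{N}}$$

and assume $\xi\le1$.

### A. Stackelberg game formulation

The company first chooses $\rho$ from a fixed ball of radius $r\ge0$, and the prosumers then play the resulting game. The company earns $(p-\rho_{\rm mar})\cdot\sum_nx_n$, where $\rho_{\rm mar}$ is the wholesale price. Let $\mathcal B$ be the concentric ball of radius $r+1$, which contains every price that can occur.

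Throughout, $C$ denotes constants that may change from line to line. They depend only on $r$ and on an upper bound for $\kappa$, and not on $N$, $d$ or the payoffs.

Write $w_n=-R_n$, and define

$$\tilde U_n(x,m)=U_n(x,m-\alpha|x|^2),\qquad V_n(p,w)=\max_{x\in\mathcal X_n}\tilde U_n(x,w-p\cdot x).$$

A best response of prosumer $n$ is a maximizer in $V_n(p_{-n},w_n)$, where $p_{-n}=p-\alpha x_n$. Thus each prosumer accounts for its own effect on the price.

**Definition 1.** A bid $x\in\mathcal X_n$ is *$\epsilon$-optimal at $(p,w)$* if

$$\tilde U_n(x,\,w+\epsilon B_n-p\cdot x)\ \ge\ V_n(p,\,w-\epsilon B_n).$$

A profile $\boldsymbol x$ is an *$\epsilon$-NE* if every $x_n$ is $\epsilon$-optimal at $(p_{-n},w_n)$. We write $\operatorname{gap}(\boldsymbol x)$ for the least such $\epsilon$, truncated at 1.

At an $\epsilon$-NE, no prosumer would deviate if staying earned a bonus $\epsilon B_n$ and deviating cost the same amount. A $0$-NE is a pure NE. If $U_n$ is $\beta$-Hölder in money, as for (2) with $\beta^\pm=\beta$, a deviation gains at most $O(\epsilon^\beta)$ in payoff. Since $|(p-p')\cdot x|\le|p-p'|B_n$, monotonicity gives the following rule:

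$$\epsilon\text{-optimal at }(p,w)\quad\Longrightarrow\quad(\epsilon+|p-p'|)\text{-optimal at }(p',w). \tag{4}$$

## III. Aggregate Demand under Framing

Let $\hat x_n(p,w)$ be the lexicographically smallest maximizer in $V_n(p,w)$. Its mean can be discontinuous in $p$, so we smooth it at the scale of one prosumer's influence. Let $Z$ be an independent random vector with a smooth density supported in the unit ball, and set

$$D(p)=\frac1N\sum_n\mathbb E\,\hat x_n(p+Z/N,\,w_n),\qquad F(p)=\rho+D(p)-p. \tag{5}$$

The expectation is over both $Z$ and $w_n$. We call $D$ the *mean demand* and $F$ the *price field*. Both are deterministic and smooth, and $|D|\le1$. Let $\phi_t$ be the flow of $\dot p=F(p)$. The ball $|p-\rho|\le1$ is forward invariant, and $|F|\le2$ on it.

**Theorem 1.** *For every $p\in\mathbb R^d$, every $k\le d$ and all orthonormal vectors $e_1,\dots,e_k$,*

$$\sum_{i=1}^k e_i\cdot\nabla D(p)\,e_i\le\kappa. \tag{6}$$

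*Consequently, for $t\ge0$, the map $\phi_t$ multiplies $k$-dimensional volumes by at most $e^{(\kappa-k)t}$. Every compact invariant set of the flow has Hausdorff dimension at most $\kappa$.*

*Proof.* See Appendix B. ∎

The right side of (6) does not grow with $k$. To see why, suppose for a moment that demand $x(p,w)$ is smooth and that $w$ has density $f$. The Slutsky equation splits the price derivative of $x$ into a negative semidefinite matrix and the income effect $-(\partial_wx)x^{\top}$. After integration by parts, the mean income effect has symmetric part $\frac12\int xx^\top\,df$. Each matrix $xx^\top$ has trace at most $B_n^2$, so all price directions share a single budget.

The term $-p$ in $F$ pulls the price back at unit rate in every direction. Overcoming it in one direction, as multiple equilibria require, uses one unit of the budget. Sustaining a cycle uses two.

## IV. Game Solution under PT

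### A. Existence of the followers' NE

Exact pure equilibria can fail to exist in the original model. This includes the parameters $\beta^\pm=0.88$ and $\lambda=2.25$ simulated in [1].

**Proposition 1.** *Consider the model of [1] with any $\rho_{\min}<\rho_{\max}$ and any value function (2) with $\beta^-<1$. There is a two-prosumer market that has no pure NE for any $(R_1,R_2)$ in some nonempty open set.*

*Proof.* See Appendix C. ∎

For Gaussian reference points this open set has positive probability, however small $\kappa$ is.

### B. Distributed learning of an approximate NE

We analyze the sequential best response proposed in [1], with a uniformly random order of updates.

> **Algorithm 1: Random-order best response**
>
> Start from any profile. At each step, select a prosumer uniformly at random, independently of the past. That prosumer reads the posted price and replaces its bid by a best response. Ties may be broken by any rule that depends on the past. The company then updates the price by (1).

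A *round* consists of $N$ steps. Let $\boldsymbol x^{(k)}$ be the profile after $k$ rounds and $P_k$ its price.

**Theorem 2.** *Suppose that $\kappa<2$. With probability at least $1-1/N$ over the reference points, the following holds for every admissible base price, every initial profile and every $K\ge1$:*

$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{gap}\big(\boldsymbol x^{(k)}\big)\le\frac{C\ln N}{\sqrt{2-\kappa}}\left[\frac1{\sqrt K}+\Big(\frac{d\ln N}{N}\Big)^{1/4}\right]. \tag{7}$$

*The expectation is over the order of updates.*

*Proof.* See Appendix E. ∎

For fixed $\kappa<2$, the expected average gap is therefore $O(\epsilon)$ after $\epsilon^{-2}\ln^2N$ rounds, provided that $N\ge d\,\epsilon^{-4}\ln^5N$. By Markov's inequality, most rounds then end at an approximate equilibrium, in which every prosumer is nearly satisfied. The number of rounds does not depend on $d$ or on the preferences.

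**Remark 1.** The company can lower $\kappa$ without knowing the preferences. If it applies the dynamic price only to deviations from a fixed baseline schedule, the results apply to those deviations, and $B_n$ becomes the largest possible deviation. A shock common to all reference points is also allowed if they are independent given that shock, since one can condition on it.

### C. Uniqueness and the company's problem

**Theorem 3.** *Suppose that $\kappa<1$. Then $F$ has a unique zero $p^*(\rho)$, and $p^*$ is Lipschitz in $\rho$ with constant $1/(1-\kappa)$. With probability at least $1-1/N$, the following hold for every admissible $\rho$. Every $\epsilon$-NE with $\epsilon\le1$ has a price $p$ satisfying*

$$|p-p^*(\rho)|\le\frac{C(\xi+\sqrt\epsilon)}{1-\kappa}.$$

*From every initial profile, Algorithm 1 satisfies*

$$\mathbb E|P_k-p^*(\rho)|\le2e^{-(1-\kappa)k}+\frac{C\xi}{1-\kappa}.$$

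*Proof.* See Appendix E. ∎

The company's profit per prosumer is $(p-\rho_{\rm mar})\cdot(p-\rho)$. By Theorem 3, at every approximate equilibrium it is close to one Lipschitz function of $\rho$. Hence, for $\kappa<1$, the selection of the followers' equilibrium has a vanishing effect on the company, and the grid search over base prices used in [1] is approximately optimal under PT.

## V. Sharpness of the Thresholds

Our examples use the mildest form of framing. Fix $\lambda>1$, take $\beta^\pm=1$ in (2), and let $\rho_f$ equal 0 or 1 with equal probability. All payoffs below are then concave in the prosumer's own bid.

A *type* consists of a slot $i$, a fixed net load $u\in\mathbb R^d$, a capacity $Q$ and a density for the reference point. With $e_i$ the $i$th coordinate vector, a prosumer of this type bids $x=u+se_i$ for some $s\in[0,Q]$ and receives $\mathbb E\,v(s\rho_f-p\cdot x-R)$.

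A *loss-averse market* consists of a base price and finitely many types with weights $\mu_j>0$. Its $N$-prosumer game has $\alpha=\sum_j\mu_j/N$ and $N_j$ prosumers of type $j$, where $\alpha N_j\to\mu_j$. We express prices and $F$ in these units, which differ from those of Section II by factors independent of $N$.

**Theorem 4.** *Let $\Pi\subset(\frac1{1+\lambda},\frac12)^d$ be a compact box with nonempty interior, let $H:\Pi\to\mathbb R^d$ be continuous, and let $\eta>0$. For every sufficiently small $\tau>0$ there is a loss-averse market such that, for all large $N$,*

$$\kappa<d+\eta\qquad\text{and}\qquad\sup_{p\in\Pi}\big|\tau^{-1}F(p)-H(p)\big|\le\eta.$$

*Proof.* See Appendix F. ∎

The value $d$ cannot be lowered, for any preferences. If $\kappa<d$, then $\operatorname{div}F<0$ by Theorem 1. The field $F$ thus points inward somewhere on every sphere, and no positive multiple of it approximates $H(p)=p-p_0$ on a ball centered at $p_0$.

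The next result transfers Theorem 4 to the finite game.

**Theorem 5.** *For every $\lambda>1$ and $\eta>0$ there are $\delta>0$ and loss-averse markets with the following properties. For all large $N$, they hold with probability at least $1-1/N$ over the reference points.*

1. *With $d=1$ and $\kappa<1+\eta$, the game has two $o(1)$-NE whose prices differ by at least $\delta$.*
2. *With $d=2$ and $\kappa<2+\eta$, there is an initial profile from which, with probability at least $1-e^{-\delta N}$, Algorithm 1 visits no $\delta$-NE during its first $e^{\delta N}$ rounds.*

*Proof.* See Appendix G. ∎

## VI. Conclusion

We have shown that one index, computed from the tariff slope, the bid sizes and the dispersion of reference points, gives sharp preference-free guarantees for large prosumer markets. Below 1, the equilibrium price is essentially unique. Below 2, random-order best response finds approximate equilibria at a polynomial rate. Above $d$, loss aversion alone can approximate any price dynamics on a box of $d$-slot prices.

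The results assume a linear tariff, day-ahead bids, independent reference points and a random update order. We have not treated nonlinear tariffs, round-robin updates, bids revised during the day, or the boundary values $\kappa=1$ in Theorem 3 and $\kappa=2$ in Theorem 2. We do not know whether the exponent $1/4$ in (7) is optimal.

## Appendix A: Auxiliary Lemma for the Proof of Theorem 1

Fix a prosumer and drop its index. Let $p,q\in\mathbb R^d$ and $h=q-p$. The function $V$ is continuous and strictly increasing in $w$, and

$$V(q,w-B|h|)\le V(p,w)\le V(q,w+B|h|).$$

There is therefore a unique *compensation* $c(p,q,w)$ with $V(q,w+c)=V(p,w)$. It is continuous in $(p,q,w)$ and satisfies $|c|\le B|h|$. The map $T(w)=w+c(p,q,w)$ is an increasing homeomorphism of $\mathbb R$, with inverse $T^{-1}(w)=w+c(q,p,w)$. Define the oriented integral

$$G_{p,q}(a)=\int_{T^{-1}(a)}^{a}\big(T(w)-a\big)\,dw.$$

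**Lemma 1.**

*(i) If $x$ is $\epsilon$-optimal at $(p,w)$, then $h\cdot x\ge c(p,q,w-\epsilon B)-2\epsilon B$.*

*(ii) If $|c(p,q,w)|\le b$ whenever $|w-a|\le B|h|$, then $0\le G_{p,q}(a)\le b^2/2$.*

*(iii) Let $w$ have a density $f$ of total variation $2\nu$, and let $df^+$ be the positive part of the measure $df$. Then*

$$-\mathbb E\big[c(p,q,w)+c(q,p,w)\big]\le\int G_{p,q}\,df^+\le\tfrac12\nu B^2|h|^2.$$

*Proof.* (i) The bid $x$ is also available at price $q$, so

$$V(q,\,w+\epsilon B+h\cdot x)\ge\tilde U(x,\,w+\epsilon B-p\cdot x)\ge V(p,\,w-\epsilon B).$$

The last term equals $V\big(q,\,w-\epsilon B+c(p,q,w-\epsilon B)\big)$. Strict monotonicity of $V(q,\cdot)$ gives the claim.

(ii) Suppose $T^{-1}(a)\le a$. On the range of integration, $0\le T(w)-a\le(w-a+b)^+$. The integral of the last expression over $w\le a$ is $b^2/2$. The case $T^{-1}(a)>a$ is symmetric.

(iii) Let $\Psi$ be an antiderivative of $T$. Its convex conjugate is $\Psi^*(a)=aT^{-1}(a)-\Psi(T^{-1}(a))$, with derivative $T^{-1}$. Hence $G_{p,q}(a)=\Psi(a)+\Psi^*(a)-a^2$, and

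$$G_{p,q}'(a)=T(a)+T^{-1}(a)-2a=c(p,q,a)+c(q,p,a).$$

The density $f$ vanishes at $\pm\infty$, so $df^+$ has mass $\nu$. As $G_{p,q}$ is bounded, integration by parts gives $-\int G'_{p,q}f=\int G_{p,q}\,df$. Now apply (ii) with $b=B|h|$. ∎

## Appendix B: Proof of Theorem 1

Fix a prosumer. By Lemma 1(i) with $\epsilon=0$, any maximizers $x$ at $(p,w)$ and $x'$ at $(q,w)$ satisfy

$$h\cdot(x'-x)\le-c(p,q,w)-c(q,p,w). \tag{8}$$

*Step 1: the maximizer is unique for almost every $(p,w)$.* Statements of this kind go back to [13]. For this step only, let $w$ be standard Gaussian, and put $L=\nu B^2/2$ for that density. Let $m^+(p)$ and $m^-(p)$ be the expectations of the largest and smallest $i$th coordinate of a maximizer at $(p,w)$.

If $q$ is obtained from $p$ by raising coordinate $i$ by $t>0$, then (8) and Lemma 1(iii) give $m^+(q)-m^-(p)\le Lt$. Along a line in direction $i$, the intervals $[m^-(p)-Lp_i,\ m^+(p)-Lp_i]$ thus have disjoint interiors, so at most countably many are nondegenerate. Fubini's theorem, applied for each $i$, proves the claim.

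*Step 2: a directional estimate.* Suppose that $x$ is the unique maximizer at $(p,a)$. Let $q=p+\delta e$ with $|e|=1$ and $\delta>0$, and let $|w-a|\le B\delta$. Choose maximizers $x'$ at $(q,T(w))$ and $x''$ at $(p,w)$. Lemma 1(i), applied in both directions, gives

$$\delta\,e\cdot x'\le c(p,q,w)\le\delta\,e\cdot x''.$$

By compactness and uniqueness, $x'$ and $x''$ tend to $x$ as $\delta\to0$, uniformly over these $w$. Lemma 1(ii) therefore yields

$$\limsup_{\delta\to0}\ \delta^{-2}G_{p,p+\delta e}(a)\le\tfrac12(e\cdot x)^2. \tag{9}$$

*Step 3: summation over directions.* Let $D_n(p)=\mathbb E\,\hat x_n(p+Z/N,w_n)$, and suppose first that the density $f$ of $w_n$ is smooth. Write $p'=p+Z/N$. By (8) and Lemma 1(iii),

$$\frac{e\cdot\big(D_n(p+\delta e)-D_n(p)\big)}{\delta}\le\mathbb E_Z\int\delta^{-2}G_{p',p'+\delta e}(a)\,f'(a)^+\,da.$$

We have $\delta^{-2}G_{p',p'+\delta e}\le B_n^2/2$, and (9) holds for almost every $(p',a)$. The reverse Fatou lemma gives

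$$e\cdot\nabla D_n(p)\,e\le\tfrac12\,\mathbb E_Z\int\big(e\cdot\hat x_n(p',a)\big)^2f'(a)^+\,da.$$

Summing over orthonormal $e_1,\dots,e_k$ and using Bessel's inequality,

$$\sum_ie_i\cdot\nabla D_n(p)\,e_i\le\tfrac12\nu_nB_n^2.$$

For a general $f$, take smooth mollifications $f_j\to f$ in $L^1$. Their total variation is at most that of $f$. The corresponding functions $p\mapsto\int\hat x_n(p,w)f_j(w)\,dw$ converge uniformly, so their gradients after convolution with the density of $Z/N$ converge. The inequality passes to the limit. Averaging over $n$ gives (6).

*Step 4: consequences.* Along the flow, the logarithmic growth rate of an infinitesimal $k$-volume is $\sum_ie_i\cdot\nabla F\,e_i$, where the $e_i$ form an orthonormal basis of its span. By (6), this rate is at most $\kappa-k$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of the symmetric part of $\nabla F$. We use the Douady–Oesterlé theorem [14], in the form of [6]. If $0\le j<d$, $0<s\le1$ and $\sigma_1+\dots+\sigma_j+s\sigma_{j+1}<0$ on a compact invariant set, then that set has Hausdorff dimension at most $j+s$. A convex combination of (6) for $j$ and $j+1$ vectors bounds this sum by $\kappa-j-s$. If $\kappa<d$, let $j+s$ decrease to $\kappa$. If $\kappa\ge d$, there is nothing to prove. ∎

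## Appendix C: Proof of Proposition 1

On losses, $v$ is smooth and $v''>0$. Fix $z_0<-(\rho_{\max}-\rho_{\min})-1$, and choose $p^\circ\in(\rho_{\min},\rho_{\max})$ with

$$\mathbb E\,v(z_0+\rho_f-p^\circ)=v(z_0).$$

Put $m_0=v'(z_0)$ and $m_1=\mathbb E\,v'(z_0+\rho_f-p^\circ)$. On losses, $v'$ is a positive multiple of $(-v)^{1-1/\beta^-}$, which is a strictly convex function of $v$. Jensen's inequality gives $m_1>m_0$.

Take unit capacities, $k_1=0$ and $k_2>m_1/(m_1-m_0)$. Let $\rho=p^\circ+\alpha k_2$ and $R_n=p^\circ k_n-z_0-\alpha\theta_n$, with constants $\theta_n$ chosen below. If prosumer $n$ stores $s\in[0,1]$ and the other stores $y\in[0,1]$, the price is $p^\circ+\alpha(s+y)$. Prosumer $n$ then receives

$$\mathbb E\,v\Big(z_0+s(\rho_f-p^\circ)+\alpha\big[\theta_n-(s+y)(s-k_n)\big]\Big).$$

For small $\alpha$, all prices lie in $[\rho_{\min},\rho_{\max}]$ and all outcomes are losses. The second derivative in $s$ is positive at $\alpha=0$, and hence for small $\alpha$. So only $s=0$ and $s=1$ can be best responses. The advantage of $s=1$ over $s=0$ is

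$$\alpha\Big\{(m_1-m_0)\theta_n-m_1(1-k_n)+y\big[(m_1-m_0)k_n-m_1\big]\Big\}+O(\alpha^2).$$

Choose $\theta_n$ so that the expression in braces vanishes at $y=1/2$. The coefficient of $y$ is negative for prosumer 1 and positive for prosumer 2. Thus, for small $\alpha$, prosumer 1 strictly prefers to make the opposite choice from prosumer 2, while prosumer 2 strictly prefers to copy prosumer 1. No pure NE exists. All inequalities are strict, so they persist under small changes of $(R_1,R_2)$. ∎

## Appendix D: Auxiliary Lemmas for the Proof of Theorem 2

The first lemma compares the realized population with the mean demand. Best responses can jump, so the comparison is one-sided. A bar denotes an average over $n$.

**Lemma 2.** *There is an event $\mathcal E$, determined by the reference points and of probability at least $1-1/N$, on which the following holds. If $p,q\in\mathcal B$, $\epsilon\in[0,2]$, and each $y_n$ is $\epsilon$-optimal at $(p,w_n)$, then*

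$$\big(\bar y-D(q)\big)\cdot(p-q)\le\kappa|p-q|^2+C\big(\xi|p-q|+\epsilon+1/N\big). \tag{10}$$

*Proof.* Let $\Gamma(p,q)=\frac1N\sum_n\mathbb E\,c_n(p,q,w_n)$. By Lemma 1(iii),

$$\Gamma(p,q)+\Gamma(q,p)\ge-\kappa|p-q|^2. \tag{11}$$

Translating the density of $w_n$ by $t$ changes it by at most $2\nu_n|t|$ in $L^1$. Hence, for $\theta\ge0$,

$$\frac1N\sum_n\mathbb E\,c_n(p,q,w_n-\theta B_n)\ge\Gamma(p,q)-4\kappa\theta|p-q|. \tag{12}$$

Take a $1/N$-net of $\mathcal B$ with at most $(3(r+1)N)^d$ points. For net points $p',q'$ and $\theta\in\frac1N\mathbb Z\cap[0,3]$, the variables $c_n(p',q',w_n-\theta B_n)$ are independent and bounded in absolute value by $|p'-q'|$. Let $\mathcal E$ be the event that, for all such $p',q',\theta$, their average is at least its expectation minus $C\xi|p'-q'|$. Hoeffding's inequality bounds each failure probability by $N^{-C^2d/2}$. A union bound gives $\Pr(\mathcal E)\ge1-1/N$ for a large enough $C$.

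Now let $p',q'$ be net points nearest to $p,q$, and put $h=q'-p'$. Choose a grid value $\theta\in[\epsilon+1/N,\epsilon+2/N]$. By (4), each $y_n$ is $\theta$-optimal at $(p',w_n)$. On $\mathcal E$, Lemma 1(i) and (12) give

$$h\cdot\bar y\ge\Gamma(p',q')-C\xi|h|-C\theta.$$

Every bid averaged in $D(q)$ is $2/N$-optimal at price $q'$, again by (4). Taking expectations in Lemma 1(i) and using (12) gives

$$-h\cdot D(q)\ge\Gamma(q',p')-C/N.$$

Add the two inequalities and apply (11). Replacing $h$ by $q-p$ changes the terms by at most $C/N$, which proves (10). ∎

The second lemma is a fluid approximation under a one-sided Lipschitz condition, in the spirit of [15].

**Lemma 3.** *Fix reference points in $\mathcal E$. Run Algorithm 1 from any profile, let $p_j$ be the price after $j$ steps, and put $E=\max_{j\le2N}|p_j-\phi_{j/N}(p_0)|$. For all $\zeta>0$,*

$$\Pr\big(E>C(\xi+\zeta)\big)\le e^{-N\zeta^2/256}.$$

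*In particular, $\mathbb E[E^2]\le C\xi^2$.*

*Proof.* Let $y_n$ be the bid that prosumer $n$ would choose if selected after step $j$. By (4), it is $1/N$-optimal at $(p_j,w_n)$. Write $q(t)=\phi_t(p_0)$ and $z_j=p_j-q(j/N)$, so that $|z_{j+1}-z_j|\le4/N$. Let $\mathbb E_j$ denote expectation given the past. Since $\mathbb E_j[p_{j+1}-p_j]=(\rho+\bar y-p_j)/N$,

$$\mathbb E_j[z_{j+1}-z_j]=\int_{j/N}^{(j+1)/N}\Big[\bar y-D(q(t))-\big(p_j-q(t)\big)\Big]dt.$$

In this integral, $p_j-q(t)$ is within $2/N$ of $z_j$. Apply (10), and use $1/N\le2\xi^2$, to obtain

$$z_j\cdot\mathbb E_j[z_{j+1}-z_j]\le\frac CN\big(|z_j|^2+\xi^2\big).$$

Set $Y_j=(|z_j|^2+\xi^2)^{1/2}$. Concavity of the square root gives

$$Y_{j+1}-Y_j\le\frac{z_j\cdot(z_{j+1}-z_j)+8/N^2}{Y_j}\le\frac CN\,Y_j+M_{j+1}-M_j.$$

Here $M_0=0$, and $M_{j+1}-M_j$ is $z_j\cdot(z_{j+1}-z_j)/Y_j$ minus its conditional mean. Thus $M$ is a martingale with increments bounded by $8/N$. By the maximal Azuma inequality, $\max_{j\le2N}M_j\le\zeta$ except with probability $e^{-N\zeta^2/256}$. In that case the discrete Gronwall inequality gives $Y_j\le e^{2C}(\xi+\zeta)$ for all $j\le2N$. Integrating the tail bound gives the moment bound. ∎

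The third lemma is a quantitative form of the convergence theorem of [6], [7]. The Lipschitz constant of $F$ can grow with $N$, so the proof must avoid it.

**Lemma 4.** *If $\kappa<2$, there is a $C^1$ function $\Phi$ on $\mathbb R^d$ with $|\nabla\Phi|\le8|F|/(2-\kappa)$ such that, for every $p$,*

$$\big(\operatorname{diam}\{\phi_t(p):1\le t\le2\}\big)^2\le C\big[\Phi(\phi_1(p))-\Phi(p)\big].$$

*Proof.* Theorem 1 with $k=1$ gives

$$\big(F(p)-F(q)\big)\cdot(p-q)\le|p-q|^2. \tag{13}$$

The smooth map $p\mapsto p-F(p)/2$ is therefore strongly monotone with modulus $1/2$, and has a smooth, 2-Lipschitz inverse $J$. Put

$$g(p)=J(p)-p=\tfrac12F(J(p)),$$

which is 3-Lipschitz. Applying (13) to $J(p)$ and $p$ gives $F\cdot g\ge|g|^2$, and hence $|g|\le|F|$.

Let $u(t)=|\phi_t(p)-J(p)|$. By (13), $\frac12(u^2)'\le u^2+2|g(p)|u$, and $u(0)=|g(p)|$. Gronwall's inequality yields

$$\operatorname{diam}\{\phi_t(p):0\le t\le2\}\le C|g(p)|. \tag{14}$$

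We next correct the one-form $\gamma=\sum_ig_i\,dp_i$ so that it becomes closed, without changing its value on $F$. Let $\Omega=d\gamma$. Since $g$ is 3-Lipschitz, $|\Omega(a,b)|\le6|a\wedge b|$. Theorem 1 with $k=2$ then gives

$$|(\phi_t^*\Omega)(a,b)|\le6e^{-(2-\kappa)t}|a\wedge b|. \tag{15}$$

For $d=1$ we have $\Omega=0$, so (15) holds as well. With $\iota_F$ denoting contraction with $F$, define

$$\omega_t=\gamma+\int_0^t\iota_F\,\phi_s^*\Omega\,ds.$$

The forms $\phi_s^*\Omega$ are closed, so Cartan's formula gives $d(\iota_F\phi_s^*\Omega)=\frac{d}{ds}\phi_s^*\Omega$. Hence $d\omega_t=\phi_t^*\Omega$, which tends to zero uniformly by (15).

Also by (15), $\omega_t$ converges locally uniformly to a continuous form $\omega$ with

$$|\omega|\le|g|+\frac{6|F|}{2-\kappa}\le\frac{8|F|}{2-\kappa}.$$

By Stokes' theorem, the integral of $\omega$ around every triangle is zero. Therefore $\omega=d\Phi$ for a $C^1$ function $\Phi$.

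Two-forms are alternating, so $\nabla\Phi\cdot F=g\cdot F\ge|g|^2$. It follows that

$$\Phi(\phi_1(p))-\Phi(p)\ge|g(\phi_{t_0}(p))|^2$$

for some $t_0\in[0,1]$. Since $[1,2]\subset[t_0,t_0+2]$, applying (14) at $\phi_{t_0}(p)$ completes the proof. ∎

## Appendix E: Proofs of Theorems 2 and 3

Fix reference points in $\mathcal E$. Let $E_k$ be the error of Lemma 3 for the two rounds that follow round $k$, so that $\mathbb E[E_k^2]\le C\xi^2$.

*Proof of Theorem 2.* Let $o_k$ be the diameter of the set of prices visited in round $k$, including $P_{k-1}$ and $P_k$. Then

$$o_{k+2}\le\operatorname{diam}\{\phi_t(P_k):1\le t\le2\}+2E_k.$$

On the ball $|p-\rho|\le1$, the function $\Phi$ is Lipschitz with constant $\Lambda=16/(2-\kappa)$. Since $|P_{k+1}-\phi_1(P_k)|\le E_k$, Lemma 4 gives

$$o_{k+2}^2\le C\big[\Phi(P_{k+1})-\Phi(P_k)+\Lambda E_k+E_k^2\big].$$

Summing over $k$ and using $o_1\le2$, we obtain

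$$\sum_{k=1}^K\mathbb E[o_k^2]\le C\Lambda(1+K\xi). \tag{16}$$

Let $\ell=\lceil2\ln N\rceil$ and $k\ge\ell$. With probability at least $1-Ne^{-\ell}\ge1-1/N$, every prosumer is selected during rounds $k-\ell+1,\dots,k$. In that case each current bid is exactly optimal at a price within $1/N$ of a price visited in those rounds. That price is within $\sum_{i=k-\ell+1}^ko_i+2/N$ of the prosumer's current $p_{-n}$. By (4), and because the gap is at most 1,

$$\mathbb E\operatorname{gap}\big(\boldsymbol x^{(k)}\big)\le\sum_{i=k-\ell+1}^k\mathbb E[o_i]+\frac3N.$$

For $k<\ell$, bound the gap by 1. Averaging over $k$ and applying the Cauchy–Schwarz inequality with (16) bounds the left side of (7) by

$$\frac\ell K+\frac3N+\ell\sqrt{C\Lambda\Big(\frac1K+\xi\Big)}.$$

This implies (7). ∎

*Proof of Theorem 3.* By Theorem 1 with $k=1$, the map $p\mapsto p-D(p)$ is strongly monotone with modulus $1-\kappa$. Its inverse $p^*$ therefore exists and has the stated Lipschitz constant. Moreover, $|p^*(\rho)-\rho|\le1$.

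At an $\epsilon$-NE with price $p$, each bid is $(\epsilon+1/N)$-optimal at $(p,w_n)$, and $\bar x-D(p^*)=p-p^*$. Lemma 2 gives

$$(1-\kappa)|p-p^*|^2\le C\big(\xi|p-p^*|+\epsilon+1/N\big),$$

which proves the first bound. Finally, $\phi_1$ contracts distances by the factor $e^{-(1-\kappa)}$, so

$$|P_{k+1}-p^*|\le e^{-(1-\kappa)}|P_k-p^*|+E_k.$$

Taking expectations and iterating proves the second bound. ∎

## Appendix F: Proof of Theorem 4

First consider a prosumer who takes $p\in\Pi$ as given, and put $t=R+p\cdot u$. Its payoff is

$$\tfrac12v(-t-sp_i)+\tfrac12v\big(-t+s(1-p_i)\big).$$

While the two outcomes have the same sign, the slope in $s$ is a positive multiple of $1-2p_i>0$. Once they have opposite signs, the slope is $\frac12(1-(1+\lambda)p_i)<0$. The unique optimum is thus

$$s^*=\min\Big\{Q,\ \max\Big(\frac t{1-p_i},\ \frac{-t}{p_i}\Big)\Big\}. \tag{17}$$

As $N\to\infty$, both $\alpha$ and the smoothing radius in (5) tend to zero. By uniqueness in (17), for each $R$ the maximizers converge to the price-taking optimum along any convergent sequence of prices in $\Pi$. Bounded convergence then shows that $F$ converges uniformly on $\Pi$ to

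$$F_\infty(p)=\rho-p+\sum_j\mu_j\big(u_j+\mathbb E[s_j^*]\,e_{i_j}\big).$$

Also $\kappa\to\frac12\sum_j\mu_j\nu_jB_j^2$. We use two groups of types.

*Types that cancel the term $-p$.* For each slot $i$, take $u=0$, $Q=1$, weight 2, and $R$ uniform on $[0,1]$. By (17), $\mathbb E[s^*]=(1+p_i)/2$. Together these $d$ types contribute $p$ plus a constant vector to $F_\infty$. They contribute exactly $d$ to the limit of $\kappa$.

*Types that produce $H$.* By the Stone–Weierstrass theorem, $H$ is within $\eta/3$ on $\Pi$ of a finite sum

$$\sum_ja_j\cos(u_j\cdot p+\theta_j)\,e_{i_j},\qquad a_j>0.$$

For each term, choose $b_j>0$ and a smooth, compactly supported density $f_j$ such that

$$f_j(-u_j\cdot p)=b_j\big(1-\cos(u_j\cdot p+\theta_j)\big)\qquad\text{for all }p\in\Pi.$$

Take the type with slot $i_j$, load $u_j$, reference density $f_j$ and a small capacity $Q$. As a function of $t$, the quantity $Q-s^*$ is a triangle of height $Q$ over $[-Qp_i,\,Q(1-p_i)]$, with area $Q^2/2$. Hence, uniformly on $\Pi$ as $Q\to0$,

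$$\mathbb E[s_j^*]=Q-\frac{Q^2}2\big(f_j(-u_j\cdot p)+o(1)\big).$$

Give this type the weight $\mu_j=2\tau a_j/(b_jQ^2)$. Its contribution to $F_\infty$ is a constant vector plus

$$\tau a_j\big(\cos(u_j\cdot p+\theta_j)+o(1)\big)e_{i_j}.$$

Fix $Q$, independently of $\tau$, so that the error terms total at most $\tau\eta/3$. For all small $\tau$, the second group adds less than $\eta$ to the limit of $\kappa$. Choose $\rho$ to cancel all the constant vectors. Then $|F_\infty-\tau H|\le2\tau\eta/3$ on $\Pi$, and the theorem follows for large $N$. ∎

## Appendix G: Proof of Theorem 5

We may assume $\eta\le1/4$. Choose coordinates $z=(p-p_0)/\sigma$ such that the ball $|z|\le4$ lies in a box $\Pi$ as in Theorem 4. Apply that theorem to

$$H=(2-|z|)z+z^\perp,$$

where $z^\perp=0$ if $d=1$ and $z^\perp=(-z_2,z_1)$ if $d=2$. Put

$$A=\{1\le|z|\le3\},\qquad A'=\{5/4\le|z|\le11/4\}.$$

We work on the event $\mathcal E$, with $r=1$. In this appendix, constants may depend on the market but not on $N$.

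*Initial profile.* Fix a price $p$ with $|z|=2$. Let every prosumer bid the mean price-taking demand of its type at $p$, which is feasible by convexity. The resulting price tends to $p+F_\infty(p)=p+O(\tau)$. For small $\tau$ and large $N$ it lies in $A'$, in the same connected component as $p$.

*The price stays in $A$.* The radial component of $F$ is at least $\tau/2$ on $1\le|z|\le3/2$, and at most $-\tau$ on $5/2\le|z|\le3$. Thus $A'$ is forward invariant, and $\phi_1(A')$ lies at a distance from the complement of $A'$ that is bounded below independently of $N$.

Apply Lemma 3 with a small fixed $\zeta$. Except with probability $e^{-c_1N}$, for some $c_1>0$, a round that starts in $A'$ stays in $A$ and ends in $A'$. By a union bound, for small $\delta$ the price stays in $A$ for $e^{\delta N}$ rounds with probability at least $1-e^{-\delta N}$.

*The case $d=1$.* The set $A$ consists of two intervals at distance $2\sigma$, and a single step cannot move the price from one to the other. Start the algorithm in either interval. Since $\kappa<2$, Theorem 2 with $K=N$ and Markov's inequality show that, with probability at least $1/2$, it visits a profile with gap $o(1)$ within $N$ rounds. With probability $1-o(1)$, its price stays in that interval throughout. Each interval therefore contains the price of an $o(1)$-NE.

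*The case $d=2$.* Here $|H|\ge1$ on $A$. Suppose that an $\epsilon$-NE with $\epsilon\le1$ has price $p\in A$, and let $e=H(p)/|H(p)|$. Pass to the units of Section II and put $q=p+\theta e$. By uniform continuity of $H$, there are $c_2,\theta_0>0$, independent of $N$ and $p$, such that $F(q)\cdot e\ge c_2$ for $0<\theta\le\theta_0$.

Since $\bar x-D(q)=p-q-F(q)$, Lemma 2 gives

$$c_2\theta\le C\big(\theta^2+\xi\theta+\epsilon+1/N\big).$$

Fix a sufficiently small $\theta$. For large $N$, this forces $\epsilon$ to exceed a positive constant. After decreasing $\delta$, no profile with price in $A$ is a $\delta$-NE, which proves the second statement. ∎
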